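\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\mmax}{\mu_{\max}}

\title{Convergence of Thresholding-based Iterative Selection Procedures via an Order Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of She's convergence theorem for thresholding-based iterative selection procedures (TISP). The usual argument identifies a thresholding step with the solution of a minimization problem and then estimates the growth of that problem around its solution. Neither step is needed. We apply the curvature hypothesis of the theorem once, at a point between two successive iterates. The only unwanted term is nonnegative there, by the definition of a generalized inverse, and continuity finishes the proof. The argument quotes no outside result and holds for every thresholding rule, including at its jumps and on its flat pieces. It gives the best constant, and it also covers relaxed and coordinatewise updates.
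\end{abstract}

\section{Introduction}
Iterative thresholding is a standard way to fit a sparse regression model. With soft-thresholding it computes the lasso (Tibshirani~\cite{Tib}, Daubechies \emph{et al.}~\cite{Daub}). Other rules lead to nonconvex penalties such as SCAD (Fan \& Li~\cite{FanLi}), and in fact every thresholding rule has an associated penalty (Antoniadis~\cite{Ant}). She~\cite{She09} studied the iteration for an arbitrary rule under the name TISP. The convergence theorem of that paper, its Theorem 3.1, says that the penalized objective decreases at every step once the design matrix is suitably scaled. For later treatments, see She~\cite{She12}, Kowalski~\cite{Kow}, Bayram~\cite{Bay}, and She \emph{et al.}~\cite{SWJ}.

Our aim is to prove this theorem, with no added hypothesis, directly from the definitions. Section 2 explains the obstacle and how we avoid it. Section 3 states the theorem and some consequences, and compares the proof with earlier ones. Section 4 comments on its scope. The proofs are in the Appendix, where Section~\ref{appmain} contains the whole argument for the theorem.

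\section{Motivation -- From Invertible Rules to Non-invertible Rules}
\label{secmotiv}
Let $\bX\in\mathbb{R}^{n\times p}$ and $\by\in\mathbb{R}^n$ be arbitrary, and put $\bS=\bX^T\bX$. The objective is
\begin{equation}
f(\bb)=\frac12\|\bX\bb-\by\|_2^2+P(\bb),\qquad P(\bb)=\sum_{i=1}^pP(\beta_i),
\end{equation}
where $P$ is built from a thresholding rule $\Theta$ as in Section~\ref{subsecdef}. Applying $\Theta$ componentwise, TISP computes
\begin{equation}
\bb^{(j+1)}=\Theta\big((\bI-\bS)\bb^{(j)}+\bX^T\by\big).\label{tisp}
\end{equation}
The regularization parameter $\lambda$ is fixed, so we omit it from the notation.

Consider one step, from $\bb$ to $\bg=\Theta(\bt)$. Expanding the loss at $\bb$ and the penalty at a point $\bu$ bounds $f(\bb)-f(\bu)$ below by the desired quadratic form plus the cross term
\begin{equation}
\langle\bb-\bu,\ \Theta^{-1}(\bu)-\bt\rangle.\label{cross}
\end{equation}
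If $\Theta$ is invertible, this term vanishes at $\bu=\bg$ and we are done. But a rule that selects variables sends a whole interval to zero, and $\Theta^{-1}(\Theta(t))=t$ can hold for at most one $t$ in that interval. The customary remedy is to recover $\bt-\bg$ as a generalized subgradient of $P$, from the optimality of $\bg$ in an auxiliary problem.

Instead, we stop just short of $\bg$. The cross term need only be nonnegative, and monotonicity of $\Theta$ makes it so at every $\bu$ strictly between $\bb$ and $\bg$. Once it has been dropped, the inequality involves only continuous functions of $\bu$, so it holds at $\bg$ too.

\section{Descent of TISP}
\subsection{Rules, Inverses, and Penalties}
\label{subsecdef}
We use the setting of~\cite{She09}. A \emph{thresholding rule} is an odd nondecreasing function $\Theta:\mathbb{R}\to\mathbb{R}$ with $0\le\Theta(t)\le t$ for $t\ge0$ and $\Theta(t)\to\infty$ as $t\to\infty$. Its generalized inverse is
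\[
\Theta^{-1}(u)=\sup\{t:\Theta(t)\le u\},\qquad \Theta^{-1}(-u)=-\Theta^{-1}(u),\qquad u>0.
\]
At $u=0$ these formulas would give $\tau$ and $-\tau$, where $\tau=\sup\{t:\Theta(t)\le0\}$. We allow $\Theta^{-1}(0)$ to be any fixed number in $[-\tau,\tau]$. Then $\Theta^{-1}$ is finite and nondecreasing on $\mathbb{R}$. The penalty is
\begin{equation}
P(\theta)=\int_0^{|\theta|}s(u)\,du=\int_0^{\theta}s(u)\,du,\qquad s(u)=\Theta^{-1}(u)-u.\label{pen}
\end{equation}
The two integrals agree because $s$ is odd away from zero. Since $s$ is locally bounded, $P$ and $f$ are continuous. Like $\Theta$, the functions $\Theta^{-1}$ and $s$ act on vectors componentwise.

The penalty satisfies the \emph{bounded curvature condition} (BCC) with a symmetric matrix $\bH$ if
\begin{equation}
P(\bu+\bd)\ge P(\bu)+\langle\bd,s(\bu)\rangle-\frac12\bd^T\bH\bd
\qquad\text{for all }\bu,\bd\in\mathbb{R}^p.\label{bcc}
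\end{equation}
We write $\mmax$ for the largest singular value, and $a\vee b=\max(a,b)$.

\subsection{The Convergence Theorem and Its Consequences}
The following is Theorem 3.1 of~\cite{She09}, with its constant made explicit.

\begin{theorem}
\label{main}
Let $\Theta$ be a thresholding rule whose penalty \eqref{pen} satisfies the BCC with $\bH$, and set
\[
C=\frac12\Big\{\big[1\vee(2-\mmax(\bH))\big]-\mmax(\bS)\Big\}.
\]
For every starting point and every $j\ge0$, the iterates \eqref{tisp} satisfy
\begin{equation}
f(\bb^{(j)})-f(\bb^{(j+1)})\ge C\,\|\bb^{(j)}-\bb^{(j+1)}\|_2^2.\label{descent}
\end{equation}
In particular, $f(\bb^{(j)})$ is nonincreasing if $\mmax(\bS)\le1\vee(2-\mmax(\bH))$. If this inequality is strict, $C$ is a positive constant depending only on $\bX$ and $\bH$.
\end{theorem}

The special cases listed in~\cite{She09} follow.

\begin{corollary}
\label{cor}
Inequality \eqref{descent} holds with $2C=1-\mmax(\bS)$ for every rule, including hard- and hybrid-thresholding. It holds with $2C=2-\mmax(\bS)$ for soft-thresholding, and with $2C=2-\frac1{a-1}-\mmax(\bS)$ for SCAD-thresholding with parameter $a>2$.
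\end{corollary}

Because the proof passes through intermediate points, it also shows that each coordinate may take any fraction of its step.

\begin{proposition}
\label{box}
Assume the BCC with $\bH$, and let $\bg$ be the TISP update of $\bb$. If $u_i=(1-\omega_i)\beta_i+\omega_i\gamma_i$ with $\omega_i\in[0,1]$ for each $i$, then
\[
f(\bb)-f(\bu)\ge\frac12(\bb-\bu)^T(2\bI-\bH-\bS)(\bb-\bu).
\]
\end{proposition}

Equal weights give an under-relaxed step, and weights in $\{0,1\}$ give coordinate and block updates. Next, neither the constant nor the scaling condition in Theorem~\ref{main} can be improved in general.

\begin{proposition}
\label{sharp}
Let $n=p=1$ and $h\in[0,1]$. There is a rule satisfying the BCC with $H=h$ such that, for every $X\ne0$ and a suitable $y$, equality holds in \eqref{descent} at a step of nonzero length.
\end{proposition}

\subsection{Related Work}
The proof in~\cite{She09} introduces a surrogate objective and invokes a result of Antoniadis~\cite{Ant}: $\Theta(t)$ minimizes $Q(\theta)=(\theta-t)^2/2+P(\theta)$ whenever $\Theta$ is continuous at $t$. It then uses the stationarity equation $\Theta(t)-t+s(\Theta(t))=0$. On a flat piece of $\Theta$ this equation requires a set-valued reading of $s$, and the BCC must be extended accordingly. The self-contained treatment in~\cite{She12} covers generalized linear models and grouped predictors, but assumes that no thresholded quantity falls on a discontinuity.

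Proximal methods offer a streamlined route. If the update is \emph{defined} as a minimizer of $Q$, comparing two values of $Q$ gives descent for $\mmax(\bS)\le1$; see Bolte \emph{et al.}~\cite{BST}. The larger range comes from weak convexity, as in Kowalski~\cite{Kow}, who also treats relaxation, and Bayram~\cite[Lemma 3 and Proposition 7]{Bay}. Gribonval \& Nikolova~\cite{GN} characterize the maps that arise as such minimizers. The shortest complete proof of Theorem~\ref{main} that we can assemble from this literature has four steps:
\begin{enumerate}
\item[(a)] show that $\Theta(t)$ minimizes $Q$ for every $t$, jumps included;
\item[(b)] deduce from the BCC that $P+\frac12\mmax(\bH)\|\cdot\|_2^2$ is convex;
\item[(c)] combine (a) and (b), through an optimality condition or strong convexity, to get quadratic growth of $Q$ around its minimizer;
\item[(d)] add the expansion of the loss.
\end{enumerate}
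Our proof keeps (d). In place of (a) it needs only the two elementary facts \eqref{order} and \eqref{free}. Steps (b) and (c) disappear. They pass from the BCC to convexity and back to an inequality of the same form, whereas we use the BCC exactly as given. No minimizer, surrogate, or subdifferential occurs, and one computation gives both branches of $1\vee(2-\mmax(\bH))$. The earlier proofs are not long, so the gain lies mainly in the intermediate results that are no longer required.

The ingredients have a history of their own. Iteration \eqref{tisp} is the parallel update of a neural network with weight matrix $\bI-\bS$, and $f$ is, up to a constant, the energy of Hopfield~\cite{Hop}. The invertible case in Section~\ref{secmotiv} is essentially the stability argument of Marcus \& Westervelt~\cite{MW} for sigmoid networks. See also Fogelman Souli\'e \emph{et al.}~\cite{FS}, and Feng~\cite{Feng} for nondifferentiable transfer functions. Testing a monotonicity inequality inside a segment and passing to an endpoint is a classical device of Minty~\cite{Minty}. Our contribution is to notice that this device, applied to the BCC itself, replaces the variational part of the proof for arbitrary thresholding rules.

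\section{Discussion}
We have derived the descent property of TISP from the order relation between a rule and its inverse. The proof is unchanged if each coordinate has its own rule. As observed in~\cite{She12}, one may also add to the scalar penalty any $q\ge0$ that vanishes on the range of $\Theta$. This leaves $f(\bb^{(j+1)})$ unchanged and cannot lower $f(\bb^{(j)})$, so \eqref{descent} persists. The $l_0$-penalty arises from hard-thresholding in this way.

Since $f\ge0$, Theorem~\ref{main} with $C>0$ shows that the objective values converge and that $\sum_j\|\bb^{(j)}-\bb^{(j+1)}\|_2^2\le f(\bb^{(0)})/C$. It makes no assertion about limit points of the iterates, and for those the jumps of $\Theta$ do matter. For example, take $p=1$, $\Theta(t)=t1_{|t|>1}$, $\Sigma=X^Ty=1/2$ and $\beta^{(0)}=2$. Then $\beta^{(j)}=1+2^{-j}$ tends to $1$, which is not a fixed point.

\appendix
\section{Proofs}
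\subsection{Proof of Theorem~\ref{main}}
\label{appmain}
The definition of $\Theta^{-1}$ gives the order inequality
\begin{equation}
(u-\Theta(t))\,(\Theta^{-1}(u)-t)\ge0\qquad\text{for all }u,t\in\mathbb{R}.\label{order}
\end{equation}
Indeed, $t$ belongs to the set $\{t':\Theta(t')\le u\}$ if $\Theta(t)<u$, and is an upper bound for it if $\Theta(t)>u$. This settles $u>0$, and oddness settles $u<0$. At $u=0$ the same reasoning covers the values $\Theta^{-1}(0)=\pm\tau$, hence all values between them.

Since $\Theta^{-1}$ is nondecreasing, \eqref{pen} gives, for all real $u$ and $d$,
\begin{equation}
P(u+d)-P(u)-d\,s(u)+\frac{d^2}{2}=\int_u^{u+d}\big[\Theta^{-1}(w)-\Theta^{-1}(u)\big]\,dw\ge0.\label{free}
\end{equation}
Thus the BCC always holds with $\bI$. If $\mmax(\bH)>1$, replace $\bH$ by $\bI$, which does not change $C$. We may therefore assume that $2C=2-\mmax(\bH)-\mmax(\bS)$.

Write $\bb=\bb^{(j)}$, $\bt=\bb-\bX^T(\bX\bb-\by)$ and $\bg=\Theta(\bt)=\bb^{(j+1)}$. For $0<\omega<1$, let $\bu=(1-\omega)\bb+\omega\bg$ and $\bd=\bb-\bu$. Expanding the square, and applying the BCC at $\bu$, we have
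\begin{align*}
\tfrac12\|\bX\bb-\by\|_2^2-\tfrac12\|\bX\bu-\by\|_2^2&=\langle\bd,\bb-\bt\rangle-\tfrac12\bd^T\bS\bd,\\
P(\bb)-P(\bu)&\ge\langle\bd,\Theta^{-1}(\bu)-\bu\rangle-\tfrac12\bd^T\bH\bd.
\end{align*}
Their sum is
\begin{equation}
f(\bb)-f(\bu)\ge\langle\bd,\Theta^{-1}(\bu)-\bt\rangle+\tfrac12\bd^T(2\bI-\bH-\bS)\bd.\label{sum}
\end{equation}
As $\bd=\frac{\omega}{1-\omega}(\bu-\Theta(\bt))$, the inner product is nonnegative by \eqref{order}. Hence $f(\bb)-f(\bu)\ge C\|\bb-\bu\|_2^2$. Letting $\omega\to1$ gives \eqref{descent}, because $f$ is continuous.\qed

\subsection{Proofs of Corollary~\ref{cor}, Proposition~\ref{box}, and Proposition~\ref{sharp}}
If $s(u)+hu$ is nondecreasing, then using it in place of $\Theta^{-1}$ in the integral of \eqref{free} gives the BCC with $\bH=h\bI$. We can always take $h=1$. For soft-thresholding, $s(u)=\lambda$ on $u>0$, so $h=0$ works. For SCAD-thresholding, $s(u)=\min\{\lambda,(a\lambda-u)_+/(a-1)\}$ on $u>0$, so $h=1/(a-1)$ works. In both cases $s$ jumps upward at zero, with $s(0)\in[-\lambda,\lambda]$. Corollary~\ref{cor} now follows from Theorem~\ref{main}.

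\medskip
For Proposition~\ref{box}, note that the derivation of \eqref{sum} is valid for every $\bu$ and every $\bH$ satisfying the BCC. If all $\omega_i<1$, then $d_i=\frac{\omega_i}{1-\omega_i}(u_i-\Theta(t_i))$, and \eqref{order} makes every term of the inner product nonnegative. Continuity extends the resulting inequality to all weights in $[0,1]$.

\medskip
For Proposition~\ref{sharp}, take
\[
\Theta(t)=\operatorname{sgn}(t)\min\Big\{|t|,\ \frac{(|t|-1)_+}{1-h}\Big\}\quad\text{if }h<1,
\qquad \Theta(t)=t1_{|t|\ge1}\quad\text{if }h=1.
\]
Then $s(u)=(1-hu)_+$ for $u>0$, so the BCC holds with $H=h$, and $P(1)=1-h/2$. Choose $y=(2-h)/X$ and $\beta^{(0)}=0$. We get $\beta^{(1)}=\Theta(2-h)=1$ and
\[
f(0)-f(1)=(2-h)-\frac{X^2}{2}-\Big(1-\frac h2\Big)=\frac{2-h-X^2}{2}=C,
\]
which is equality in \eqref{descent}. In particular, the objective increases when $X^2>2-h$.\qed

\end{document}
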